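# Computational Limits on the Selection of Identifiability Criteria for Total Effects

Claude

*Autonomous unpublished manuscript*

**Abstract**

When several identifiability criteria apply to a total effect, one would like to select the most accurate, or to replace them all by an estimator that exploits the whole path diagram. This paper shows that, with unobserved confounders, the attainable variance depends on the available computing time. From any path diagram $G$, any subdiagram $G^-$ and any regular parameter value belonging to both, we construct diagrams in which the smallest attainable variance is the Cramér–Rao bound of $G^-$. The smallest variance attainable in polynomial time is exactly the Cramér–Rao bound of $G$, unless NP = RP. In particular, each of the back door, instrumental variable and front door estimators can be arbitrarily inefficient and yet optimal among all polynomial-time estimators. Under the learning with errors assumption, the same holds for randomly drawn path coefficients.

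## 1 INTRODUCTION

A path diagram often allows a total effect to be estimated in more than one way. The back door criterion, the front door criterion (Pearl, 2000) and the conditional instrumental variable (IV) method (Brito and Pearl, 2002) give different formulas with different variances. Kuroki and Cai (2004) posed the problem of selecting among them, and gave graphical conditions under which the back door estimator is more accurate than the conditional IV estimator.

Later work enlarged the class of estimators being compared. Henckel et al. (2022) found the optimal adjustment set when all variables are observed, and Guo and Perković (2022) obtained a fully efficient least squares estimator in that setting. With unobserved confounders, Runge (2021) studied optimal adjustment sets and Henckel et al. (2024) compared conditional instrumental sets. Mareis et al. (2026) derived the variances of half-trek estimators and asked for a theory of their optimal choice. The natural end point of this programme would be a polynomial-time procedure that estimates a total effect as accurately as the diagram allows, at least when one of the classical criteria already identifies it.

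In this paper, we prove that no such procedure exists unless NP = RP, and we determine the loss exactly. Take any diagram $G$ and any set of its edges, and replace each of these edges by a bundle of confounded intermediate variables. Every identification formula of $G$ remains valid. With unlimited time, the total effect can be estimated as accurately as if the replaced edges were absent. In polynomial time, the bundles give no improvement at all (Theorem 1). The lower bound covers every randomized algorithm applied to the raw data. It concerns well-conditioned normal distributions, at a sample size that is polynomial in the number of variables. It also holds for random coefficients under a standard cryptographic assumption (Theorem 2). For example, the two variances compared in Proposition 2 of Kuroki and Cai (2004) occur as the statistical optimum and the polynomial-time optimum of one estimation problem (Section 5).

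The closest hardness result for path diagrams is that of Dörfler et al. (2024), who showed that deciding identifiability at a given covariance matrix is $\forall\mathbb R$-hard. Gu et al. (2025) and Bhattacharya and Sen (2025) found computational barriers in invariant prediction and under interference. Gaps between statistical and computational sample sizes are known in learning theory (Decatur et al., 1999) and in sparse estimation (Berthet and Rigollet, 2013; Zhang et al., 2014). In our problem, identification and root-$n$ estimation are both easy, and the obstacle lies in the constant of the variance. To our knowledge, this constant has not previously been shown to depend on computing time for a causal effect.

Several ingredients of the proofs are borrowed. The bundles are built from a four-variable diagram whose identification equations have two solutions (see Foygel et al., 2012). Lemma 4 is a discrete form of the argument of Hodges and Lehmann (1951). The final step of Lemma 5 comes from work on approximable sets (Beigel et al., 1995; Sivakumar, 1999). Theorem 2 uses the lossy-function argument of Peikert and Waters (2011) and Micciancio and Peikert (2013).

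## 2 IDENTIFIABILITY CRITERIA AND INFORMATION BOUNDS

### 2.1 PATH DIAGRAM

**DEFINITION 1**

A path diagram $G$ consists of a set $\boldsymbol V$ of observed variables, arrows that form no directed cycle, and bidirected arcs. It represents the model

$$\boldsymbol V=\Lambda\boldsymbol V+\boldsymbol\epsilon,\qquad \boldsymbol\epsilon\sim N(0,\Omega).$$

Here $\Lambda$ can be nonzero only at arrows, and the positive definite matrix $\Omega$ can be nonzero off its diagonal only at arcs. The parameter $\theta$ consists of the error variances and one value $\theta_e$ for each edge $e$, whether arrow or arc. □

An arc stands for an unobserved common cause. We write $\Sigma(\theta)$ for the covariance matrix of $\boldsymbol V$ and $\tau(\theta)$ for the total effect of $X$ on $Y$. Both are polynomials in $\theta$. Conditional covariances, regression coefficients and correlations are written $\sigma_{xy\cdot z}$, $\beta_{yx\cdot z}$ and $\rho_{xy\cdot z}$. The data are $n$ independent observations, with sample second moment matrix $\hat\Sigma$.

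### 2.2 IDENTIFIABILITY CRITERIA

The back door criterion, the conditional IV method and the front door criterion give the formulas $\beta_{yx\cdot s}$, $\sigma_{yz\cdot t}/\sigma_{xz\cdot t}$ and $\beta_{yz\cdot x}\beta_{zx}$, respectively. The benchmark for these and all other formulas is the Cramér–Rao bound.

**DEFINITION 2**

Let $\Sigma_0=\Sigma(\theta_0)$, and let $\dot\Sigma_a$ be the partial derivatives of $\Sigma(\theta)$ at $\theta_0$. The information matrix has entries

$$\mathcal I_{ab}=\tfrac12\operatorname{tr}(\Sigma_0^{-1}\dot\Sigma_a\Sigma_0^{-1}\dot\Sigma_b).$$

The value $\theta_0$ is regular if $\mathcal I$ is nonsingular. The information bound of $G$ is then

$$v^+=\nabla\tau'\mathcal I^{-1}\nabla\tau=\max_{d\ne0}\frac{(\nabla\tau'd)^2}{d'\mathcal Id},\tag{1}$$

where the gradient is taken at $\theta_0$. □

Throughout the paper, fix a diagram $G$, a pair $(X,Y)$ and a nonempty set $F$ of edges. Let $G^-$ be $G$ without these edges. Fix a regular value $\theta_0$ with rational coordinates that vanishes on $F$. The information bound $v^-$ of $G^-$ is given by (1) with $d$ restricted to vanish on $F$. Thus $v^-\le v^+$.

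We shall consider a sequence of diagrams indexed by $m$. A *polynomial-time estimator* is a single randomized algorithm that reads the observations to polynomially many binary digits and runs in time polynomial in $m$ and $n$. It may depend on $G$, $F$ and $\theta_0$. Limits are taken as $m\to\infty$. The standard results that we use are stated in the Appendix.

## 3 SELECTION UNDER LIMITED COMPUTATION

### 3.1 REFINED PATH DIAGRAM

**DEFINITION 3**

Let $k=\lceil m/(3\log_2m)\rceil$. The refined diagram $G_m$ is obtained from $G$ by replacing every $e\in F$ by its own bundle. Write $e$ as $P\to Q$ or $P\leftrightarrow Q$, naming the ends of an arc arbitrarily. The bundle has new observed variables $T_1,\ldots,T_k$ and $M_j,A_j,B_j$ $(j=1,\ldots,m)$, and the following edges:

1. an arrow from every $T_i$ to every $M_j$, $A_j$ and $B_j$;
2. both an arrow and an arc from $M_j$ to each of $A_j$, $B_j$ and $Q$;
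3. an edge of the same type as $e$ from $P$ to every $M_j$, $A_j$ and $B_j$. □

The diagram $G_m$ has $O(m)$ variables, and we write $\phi$ for its parameter. We describe one bundle at a time and suppress the index $e$. Let $g_{ij}$ be the coefficient of $T_i\to M_j$, let $g_{0j}$ be the value on the edge from $P$ to $M_j$, and let $b_j$ be the coefficient of $M_j\to Q$. Put $h_i=\sum_jg_{ij}b_j$ for $i=0,\ldots,k$. For $W\in\boldsymbol V$, put

$$\bar\epsilon_W=\epsilon_W+\sum_{\text{bundles with }Q=W}\Big(\sum_jb_j\epsilon_{M_j}+\sum_{i\ge1}h_iT_i\Big).\tag{2}$$

Substituting the equations of the $M_j$ shows that $\boldsymbol V$ follows the model of $G$, with errors $\bar{\boldsymbol\epsilon}$ and a parameter $\theta(\phi)$ whose value on $e\in F$ is $h_0$. The total effect in $G_m$ is $\tau(\theta(\phi))$. Hence every identification formula of $G$ is valid in $G_m$.

We next define a family of normal distributions on the variables of $G_m$. Put $\delta=m^{-2}$. Let $\theta$ be a parameter of $G$, let $H$ be a matrix with rows $0,\ldots,k$ and $m$ columns, and let $y=(y_0,\ldots,y_k)$. Different bundles may use different matrices $H$.

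Take a centered normal vector consisting of $\bar{\boldsymbol\epsilon}$, with covariance matrix $\Omega(\theta)$, and of unit-variance variables $T_i,N_j,A_j,B_j$ in each bundle. The only other nonzero covariances are

$$\operatorname{cov}(A_j,B_j)=-\tfrac1{16},\qquad \operatorname{cov}(A_j,\bar\epsilon_Q)=\operatorname{cov}(B_j,\bar\epsilon_Q)=\tfrac\delta4,\qquad \operatorname{cov}(T_i,\bar\epsilon_Q)=\delta^2y_i,$$

and, if $e$ is an arc, $\operatorname{cov}(N_j,\bar\epsilon_P)=\delta H_{0j}$. Define

$$\boldsymbol V=\Lambda(\theta)\boldsymbol V+\bar{\boldsymbol\epsilon},\qquad M_j=N_j+\delta\sum_{i\ge1}H_{ij}T_i+[\delta H_{0j}P],\tag{3}$$

where the bracketed term is present only if $e$ is an arrow. Denote the distribution of the observed variables by $\mathcal P(\theta,H,y)$.

We use only $|H_{ij}|\le2$, $|y_i|\le m$ and $\theta\to\theta_0$. The covariances between $\bar{\boldsymbol\epsilon}$ and the variables $T_i,N_j,A_j,B_j$ then form a matrix of Frobenius norm $o(1)$, so the distribution exists and is nonsingular for large $m$. It need not belong to the model of $G_m$. The next lemma gives a condition under which it does.

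**LEMMA 1**

Let $s\in\{\pm1\}^m$. Suppose that, in every bundle, $y_i=(Hs)_i$ for $i\ge1$ and $\theta_e=\delta^2(Hs)_0$. Then $\mathcal P(\theta,H,y)$ is the distribution of $G_m$ under a parameter $\phi$ with $g=\delta H$, $b=\delta s$ and $\theta(\phi)=\theta$. □

**PROOF**

Set $g=\delta H$ and $b=\delta s$. Define

$$\epsilon_{M_j}=N_j,\qquad \epsilon_{A_j}=A_j+s_jN_j/4,\qquad \epsilon_{B_j}=B_j+s_jN_j/4,$$

and define the errors $\epsilon_W$ by solving (2). By (3), $N_j$ is a linear combination of the parents of $A_j$, which are also the parents of $B_j$. So these variables satisfy equations of the required form. The equation for $Q$ also has the required form, because

$$\sum_jb_jM_j=\sum_jb_jN_j+\sum_{i\ge1}h_iT_i+[\theta_eP].$$

It remains to check the missing arcs. We have

$$\operatorname{cov}(\epsilon_{A_j},\epsilon_{B_j})=-\tfrac1{16}+\tfrac1{16}=0,\qquad \operatorname{cov}(\epsilon_{A_j},\epsilon_Q)=\operatorname{cov}(\epsilon_{B_j},\epsilon_Q)=\tfrac\delta4-\tfrac\delta4=0,$$

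and $\operatorname{cov}(T_i,\epsilon_Q)=\delta^2y_i-h_i=0$. If $e$ is an arc, then $\operatorname{cov}(\epsilon_P,\epsilon_Q)=\theta_e-\delta^2(Hs)_0=0$. Every other pair of errors not joined by an arc is uncorrelated by construction. Q.E.D.

Let $\theta[y]$ be $\theta_0$ with every coordinate in $F$ replaced by $\delta^2y_0$. For $H$ with entries in $[-1,1]$, let $\phi(H,s)$ be the parameter constructed in Lemma 1 when all bundles use $H$, $y=Hs$ and $\theta=\theta[y]$.

Fix any integer $r\ge11$, and let the sample size be $n=m^{2r}$.

**DEFINITION 4**

Let $\mathcal N(H,s)$ be the set of all parameters of $G_m$ that differ from $\phi(H,s)$ by at most $m^{-8}$ in every coordinate. The local risk of an estimator is

$$R(\hat\tau;H,s)=\sup_{\phi\in\mathcal N(H,s)}n\,E_\phi\{\hat\tau-\tau(\theta(\phi))\}^2.$$

The pair $(H,s)$ is *separated* if every sign vector $s'\ne s$ satisfies

$$\max_{1\le i\le k}|(H(s-s'))_i|\ge m^{-4}.$$

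The worst-case risk $R_m(\hat\tau)$ is the supremum of $R(\hat\tau;H,s)$ over separated pairs. □

The radius $m^{-8}$ is much larger than the standard error $n^{-1/2}$, and all parameters vary in the neighborhood. By Fatou's lemma the mean squared error is lower semicontinuous in $\phi$. Hence the local risk is unchanged if a null set is removed, such as the parameters with a zero path coefficient.

Two facts hold uniformly over all the neighborhoods. First, $\theta(\phi)\to\theta_0$, by (2). Second, the eigenvalues of the covariance matrix of all variables in $G_m$ lie in a fixed compact subinterval of $(0,\infty)$. To see this, note that the matrices $\Lambda$ and $\Omega$ of $G_m$ differ by $O(1/m)$ in Frobenius norm from block diagonal matrices. The blocks correspond to $\boldsymbol V$, the single variables $T_i$ and the triples $(M_j,A_j,B_j)$, and they are of finitely many types, each with $I-\Lambda$ and $\Omega$ nonsingular.

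### 3.2 LEMMAS

Lemmas 2 and 3 construct estimators. Lemmas 4 and 5 give the lower bounds.

**LEMMA 2**

Uniformly over all neighborhoods $\mathcal N(H,s)$, the following hold.

1. A polynomial-time estimator $\hat\tau^+$ that uses only $\boldsymbol V$ satisfies $nE(\hat\tau^+-\tau)^2\to v^+$.
2. Suppose that each bundle has an estimate $\hat h_0$ with $|\hat h_0-h_0|=O((mn)^{-1/2})$, except on an event of probability $O(e^{-m})$. From these estimates and the data, one can compute in polynomial time an estimator $\hat\tau^-$ with $nE(\hat\tau^--\tau)^2\to v^-$. □

**PROOF**

Define the linear map $\ell$ by $\ell_a(S)=\frac12\operatorname{tr}(\Sigma_0^{-1}\dot\Sigma_a\Sigma_0^{-1}S)$. A superscript minus denotes deletion of the coordinates in $F$. Consider the polynomial maps

$$\theta\mapsto\ell(\Sigma(\theta)),\qquad \theta\mapsto(\ell^-(\Sigma(\theta)),\theta_F).$$

At $\theta_0$, the first has derivative $\mathcal I$. The second has a block triangular derivative whose diagonal blocks are $\mathcal I^-$ and the identity. Both maps therefore have smooth inverses $\psi^+$ and $\psi^-$ on small fixed closed balls around the images of $\theta_0$.

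Let $\hat\Sigma_V$ be the block of $\hat\Sigma$ for $\boldsymbol V$, and put

$$\hat\theta=\psi^+(\ell(\hat\Sigma_V)),\qquad \hat\tau^+=\tau(\hat\theta),\qquad \hat\tau^-=\tau\big(\psi^-(\ell^-(\hat\Sigma_V),\hat h_0)\big).$$

If an argument falls outside its ball, use $\theta_0$ as the value of the inverse. Both estimators are then bounded.

The vector $\xi=\ell(\hat\Sigma_V)-\ell(\Sigma(\theta(\phi)))$ has mean zero and satisfies $nE\xi\xi'\to\mathcal I$ and $E|\xi|^4=O(n^{-2})$. Leaving the balls thus has probability $O(n^{-2})$. The derivative of $\tau\circ\psi^+$ at the center is $\nabla\tau'\mathcal I^{-1}$, so Taylor expansion gives the limit $v^+$.

The derivative of $\tau\circ\psi^-$ in its first argument is $(\nabla\tau^-)'(\mathcal I^-)^{-1}$. This gives the limit $v^-$ if the true $h_0$ is used. Replacing $h_0$ by $\hat h_0$ changes the estimator by $o(n^{-1/2})$ in root mean square.

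The two maps have fixed dimension and rational coefficients. The contraction iteration of the inverse function theorem computes their inverses to polynomially many digits in polynomial time. Q.E.D.

**LEMMA 3**

There are estimates $\hat h_0$ that satisfy the hypothesis of Lemma 2(2) uniformly over separated pairs. They are computed in polynomial time, apart from one minimization over $\{\pm1\}^m$ for each bundle. □

**PROOF**

Let $\omega_j=\operatorname{var}(\epsilon_{M_j})$. Write the covariances of $\epsilon_{M_j}$ with $\epsilon_Q$, $\epsilon_{A_j}$ and $\epsilon_{B_j}$ as $\omega_jc_j$, $\omega_ja_j$ and $\omega_ja_j'$. On $\mathcal N(H,s)$, up to errors $O(m^{-8})$,

$$\omega_j=1,\quad a_j=a_j'=s_j/4,\quad g_{ij}=\delta H_{ij},\quad b_j=\delta s_j,\quad c_j=-\delta s_j.\tag{4}$$

*Population identities.* Let $\boldsymbol U$ consist of $T_1,\ldots,T_k$, together with $P$ if $e$ is an arrow. Then $\boldsymbol U$ is uncorrelated with $\epsilon_{M_j}$, $\epsilon_{A_j}$ and $\epsilon_{B_j}$. For an arrow, this holds because $P$ is not a descendant of $Q$ or of the bundle.

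The regression of $M_j$ on $\boldsymbol U$ therefore has residual $\epsilon_{M_j}$. Its coefficients are the $g_{ij}$, including $g_{0j}$ for an arrow. For an arc, $g_{0j}=\operatorname{cov}(M_j,\bar\epsilon_P)$. The residuals of $A_j$ and $B_j$ on $(\boldsymbol U,M_j)$ are

$$\tilde A_j=\epsilon_{A_j}-a_j\epsilon_{M_j},\qquad \tilde B_j=\epsilon_{B_j}-a_j'\epsilon_{M_j}.$$

From (2) and the missing arcs,

$$h_i=\frac{\operatorname{cov}(\bar\epsilon_Q,T_i)}{\operatorname{var}(T_i)}\quad(i\ge1),\qquad u_j:=\frac{\operatorname{cov}(\bar\epsilon_Q,\epsilon_{M_j})}{\omega_j}=b_j+c_j,$$

$$\operatorname{cov}(\tilde A_j,\bar\epsilon_Q)=-a_jc_j\omega_j,\quad \operatorname{cov}(\tilde B_j,\bar\epsilon_Q)=-a_j'c_j\omega_j,\quad \operatorname{cov}(\tilde A_j,\tilde B_j)=-a_ja_j'\omega_j.$$

Consequently,

$$c_j^2=-\frac{\operatorname{cov}(\tilde A_j,\bar\epsilon_Q)\operatorname{cov}(\tilde B_j,\bar\epsilon_Q)}{\omega_j\operatorname{cov}(\tilde A_j,\tilde B_j)},\qquad b_j=u_j+s_j|c_j|.\tag{5}$$

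*Sample versions.* Compute these quantities from $\hat\Sigma$, using $(I-\Lambda(\hat\theta))\boldsymbol V$ in place of $\bar{\boldsymbol\epsilon}$. Put $\eta=(m/n)^{1/2}\le m^{-21/2}$. By (A1), except with probability $2e^{-m}$, the operator norm of the error in $\hat\Sigma$ is $O(\eta)$. We work on this event, where also $\hat\theta-\theta(\phi)=O(\eta)$.

Because the eigenvalues are bounded above and below, all the regression coefficient vectors above have bounded norm and error $O(\eta)$. Hence $\hat g_{ij}$, $\hat u_j$, $\hat h_i$ $(i\ge1)$, $\hat\omega_j$ and the covariances in (5) all have error $O(\eta)$.

In the fraction in (5), the two factors of the numerator are $O(\delta)$ and the denominator is bounded away from zero. The estimate of $c_j^2$ thus has error $O(\delta\eta)$. Since $|c_j|\ge\delta/2$, its square root $\hat c_j$ satisfies $\hat c_j=|c_j|+O(\eta)$.

*The signs.* Let $\hat s$ minimize

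$$D(s')=\max_{1\le i\le k}\Big|\hat h_i-\sum_j\hat g_{ij}(\hat u_j+s_j'\hat c_j)\Big|,\qquad s'\in\{\pm1\}^m.\tag{6}$$

Each summand has error $O(\delta\eta)$, and $m\delta\le1$. By (4) and (5),

$$D(s')=\max_{i\ge1}\Big|\sum_jg_{ij}|c_j|(s_j-s_j')\Big|+O(\eta)=\delta^2\max_{i\ge1}|(H(s-s'))_i|+O(m^{-9}).$$

This is $O(m^{-9})$ for $s'=s$. By separation it is at least $m^{-8}-O(m^{-9})$ for every other $s'$. Hence $\hat s=s$ for large $m$. The estimate

$$\hat h_0=\sum_j\hat g_{0j}(\hat u_j+\hat s_j\hat c_j)$$

then has error $O(m\delta\eta)=O((mn)^{-1/2})$. Off the event, any default values may be used. Q.E.D.

**LEMMA 4**

Suppose that $0<v<(\nabla\tau'd)^2/(d'\mathcal Id)$. There are a rational $\Delta>0$ and an integer $\kappa$ with the following property. Put

$$\theta_z=\theta[y]+z\Delta d/\sqrt n,\qquad z=\pm\tfrac12,\pm\tfrac32,\ldots,\pm\tfrac{2^\kappa-1}2.$$

For all large $m$, all $H$ and $y$ with $|H_{ij}|\le2$ and $|y_i|\le m$, and every estimator, there is a $z$ such that

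$$nE\{\hat\tau-\tau(\theta_z)\}^2>v\quad\text{under }\mathcal P(\theta_z,H,y).$$

□

**PROOF**

The invertible linear change from the $M_j$ to the $N_j$ does not depend on $z$. Let $\Gamma_z$ be the covariance matrix after this change. It consists of the block $\Sigma(\theta_z)$, a block $\Xi$ for the bundle variables with eigenvalues in $[15/16,17/16]$, and the cross block $(I-\Lambda(\theta_z))^{-1}C$. Neither $\Xi$ nor $C$ depends on $z$, and $C$ has Frobenius norm $o(1)$.

Thus, for fixed $\Delta$ and $\kappa$, with errors measured in Frobenius norm,

$$\Gamma_z=\operatorname{diag}(\Sigma_0,\Xi)+o(1),\qquad \Gamma_{z+1}-\Gamma_z=\frac\Delta{\sqrt n}\Big\{\operatorname{diag}\Big(\sum_ad_a\dot\Sigma_a,\,0\Big)+o(1)\Big\}.$$

By (A2), the $\chi^2$ divergence between the samples at $z+1$ and at $z$ tends uniformly to

$$\chi_\Delta^2=\exp(\Delta^2d'\mathcal Id)-1.$$

Suppose that all $L=2^\kappa$ risks are at most $v$, and let $\mu_z$ be the mean of $\hat\tau$ at $z$. Then $|\mu_z-\tau(\theta_z)|\le\sqrt{v/n}$. By (A2) again,

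$$|\mu_{z+1}-\mu_z|\le\sqrt{v/n}\,(\chi_\Delta+o(1)).$$

Summing from the first grid point to the last and multiplying by $\sqrt n$ gives

$$(L-1)\Delta|\nabla\tau'd|\le2\sqrt v+(L-1)\sqrt v\,\chi_\Delta+o(1).\tag{7}$$

As $\Delta\to0$, $\chi_\Delta/\Delta\to(d'\mathcal Id)^{1/2}$. We can therefore choose $\Delta$ with $\sqrt v\,\chi_\Delta<\Delta|\nabla\tau'd|$. For a sufficiently large fixed $\kappa$, inequality (7) is then false for all large $m$. Q.E.D.

The next lemma is the main step. It shows that any fixed improvement on $v^+$, however small, reveals all $m$ signs.

**LEMMA 5**

Let $\hat\tau$ be a polynomial-time estimator, and let $0<v<v^+$. There are an integer $\kappa$ and a randomized polynomial-time algorithm with the following property. Its input is a rational pair $(H,y)$ with $|H_{ij}|\le1$ and $|y_i|\le m$. Its output is a list of at most $(m+1)^\kappa$ sign vectors. If $m$ is large, $y=Hs$, and

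$$nE_\phi(\hat\tau-\tau)^2\le v\quad\text{for all }\phi\text{ within }m^{-8}/2\text{ of }\phi(H,s),\tag{8}$$

then the list contains $s$ with probability at least $3/4$. □

**PROOF**

Truncate $\hat\tau$ to the interval $\tau(\theta_0)\pm1$, which does not increase any of the risks used below. Let $d=\mathcal I^{-1}\nabla\tau$. This vector is rational and attains the maximum in (1). Choose $v<v'<v^+$, and take $\Delta$ and $\kappa$ from Lemma 4 for $d$ and $v'$.

*Encoding $\kappa$ signs in the grid.* Let $J=\{j_1<\cdots<j_\kappa\}$ be a set of columns. For a pattern $p\in\{\pm1\}^\kappa$, put

$$z(p)=\sum_{l=1}^\kappa2^{l-2}p_l.$$

This is a bijection from the patterns to the grid of Lemma 4. In the bundle of $e$, define $H^J$ from $H$ by adding

$$\frac{2^{l-2}\Delta d_e}{\delta^2\sqrt n}=O(m^{-7})$$

to the entry $(0,j_l)$, for $l=1,\ldots,\kappa$. Consider the distributions

$$\mathcal P_{J,p}=\mathcal P(\theta_{z(p)},H^J,y).$$

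All of them can be computed from $(H,y)$, without knowing $s$.

If $y=Hs$ and $p$ is the restriction $s_J$, then

$$\delta^2(H^Js)_0=\delta^2y_0+z(p)\Delta d_e/\sqrt n=(\theta_{z(p)})_e.$$

By Lemma 1, $\mathcal P_{J,s_J}$ belongs to the model of $G_m$ and has total effect $\tau(\theta_{z(s_J)})$. The formulas in that lemma show that its parameter is within $O(m^{-9})$ of $\phi(H,s)$. By (8), the risk under $\mathcal P_{J,s_J}$ is at most $v$. On the other hand, Lemma 4 shows that the risk exceeds $v'$ under some $\mathcal P_{J,p}$.

*Excluding one pattern.* For every $(J,p)$, estimate $nE\{\hat\tau-\tau(\theta_{z(p)})\}^2$ by simulating samples from $\mathcal P_{J,p}$ as in (A3) and running $\hat\tau$ on them. There are $O(m^\kappa)$ pairs $(J,p)$, and the loss is at most $4n$. By Hoeffding's inequality, $O(n^2\log m)$ runs per pair make all the estimates accurate to within $(v'-v)/3$, with probability at least $3/4$.

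For every $J$, declare a pattern with the largest estimated risk to be *forbidden*. When the estimates are accurate, this pattern has risk greater than $v$, and so it differs from $s_J$.

*Listing the survivors.* Let $\mathcal L_i$ be the set of vectors in $\{\pm1\}^i$ that avoid the forbidden pattern on every $J\subseteq\{1,\ldots,i\}$. By (A4), $|\mathcal L_i|\le(m+1)^\kappa$, whichever patterns were forbidden. Every element of $\mathcal L_{i+1}$ extends an element of $\mathcal L_i$, so these sets can be computed successively in polynomial time. Output $\mathcal L_m$. When the estimates are accurate, it contains $s$. Q.E.D.

### 3.3 UNLIMITED TIME vs. POLYNOMIAL TIME: NEW RESULTS

**THEOREM 1**

Let $G$, $F$ and $\theta_0$ be as in Section 2.2, and let $n=m^{2r}$ with $r\ge11$. For estimation of the total effect in $G_m$, the following hold.

1. The infimum of $R_m(\hat\tau)$ over all estimators tends to $v^-$.
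2. The polynomial-time estimator $\hat\tau^+$, which ignores the bundles, satisfies $R_m(\hat\tau^+)\to v^+$.
3. If NP $\ne$ RP, every polynomial-time estimator satisfies $\limsup_mR_m(\hat\tau)\ge v^+$.
4. If NP = RP, some polynomial-time estimator satisfies $R_m(\hat\tau)\to v^-$.

Thus, whenever $v^-<v^+$, the estimator $\hat\tau^+$ is asymptotically minimax among polynomial-time estimators if and only if NP $\ne$ RP. □

**PROOF**

Separated pairs exist for all large $m$, as the construction for part 3 shows. Part 2 is Lemma 2(1).

*Part 1.* Lemmas 2 and 3, with exhaustive search in (6), give $R_m(\hat\tau^-)\to v^-$. For the lower bound we may assume $v^->0$. Choose $d$ vanishing on $F$ and attaining $v^-$ in (1). For any separated pair, put $y=Hs$. All the distributions in Lemma 4 then satisfy Lemma 1, with parameters within $O(n^{-1/2})$ of $\phi(H,s)$. Hence, for every $v<v^-$ and all large $m$, every estimator has local risk greater than $v$.

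*Part 4.* After the inputs are rounded to polynomially many digits, (6) can be minimized with polynomially many NP queries: first find the minimum by bisection, then fix the signs one at a time. If NP = RP, all these queries can be answered in randomized polynomial time with total error probability at most $e^{-m}$. Lemmas 2 and 3 then give the claim.

*Part 3.* Suppose that a polynomial-time estimator has $R_m(\hat\tau)\le v<v^+$ for all large $m$, where we may take $v>0$. We show how to recognize Boolean circuits with exactly one satisfying assignment.

Write the circuit with NAND gates. For a gate with inputs $x,x'$ and output $x''$, introduce a new binary variable $w$ and the equation

$$x+x'+2x''-w=2.$$

For each input pair this has exactly one solution in $\{0,1\}^2$, and in it $x''=\mathrm{NAND}(x,x')$. Add an equation setting the final output to 1. We obtain $k_0$ equations in $m_0$ binary variables, with integer coefficients of absolute value at most 2. Their solutions correspond bijectively to the satisfying assignments.

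Choose a sufficiently large $m\ge(m_0+k_0)^2$, of polynomial size. Represent a binary variable $x_j$ by $s_j=2x_j-1$, and set the remaining $m-m_0$ signs to $+1$. Construct $H$ as follows.

- Rows $1,\ldots,k_0$ contain the coefficients of the equations, divided by 2.
- The remaining $m-m_0$ columns are split into groups of size $\lfloor4\log_2m\rfloor$, with possibly one smaller group. Each group receives one row, with entries $1,\frac12,\frac14,\ldots$ on that group and zero elsewhere.
- All other rows, including row 0, are zero.

For large $m$, this uses at most $k$ rows besides row 0. The value $y$ that $Hs$ must take at a solution is computed from the right-hand sides of the equations.

Suppose that the solution $s$ is unique. A vector $s'$ that differs from it in the first $m_0$ coordinates violates an equation, so some entry of $H(s-s')$ has absolute value at least 1. A vector that differs from it within a group gives an entry of at least $m^{-4}$. Hence $(H,s)$ is separated, and (8) holds.

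Run the algorithm of Lemma 5, and accept if its list contains a solution. This procedure never accepts an unsatisfiable circuit. It accepts a uniquely satisfiable circuit with probability at least $3/4$. By (A5), NP = RP. Q.E.D.

The usual one-step correction (van der Vaart, 1998) turns a root-$n$ consistent estimator of all parameters into an efficient estimator. Theorem 1 shows that a root-$n$ consistent estimator of the total effect alone is not enough. In $G_m$, the missing information is the vector of signs in (5).

## 4 RANDOM PATH COEFFICIENTS

The coefficients in the proof of Theorem 1(3) encode a circuit. We now show that the gap also occurs when the coefficients $g_{ij}$ and the signs are drawn at random.

Let $\nu=\lfloor\sqrt m\rfloor$, and let $q$ be the least prime not smaller than $m^7$. Let $C$ and $D$ be independent uniform matrices over $\mathbb Z_q$, of sizes $(k+1)\times\nu$ and $\nu\times m$. Let $E$ have independent entries, each a rounded $N(0,\nu)$ variable.

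**ASSUMPTION (LEARNING WITH ERRORS)**

For every randomized polynomial-time test, the acceptance probabilities on $CD+E \bmod q$ and on a uniform matrix over $\mathbb Z_q$ of the same size differ by $o(1)$. □

This is the decision problem of Regev (2009) with polynomial modulus, applied to $m$ independent columns.

**THEOREM 2**

Let the entries of $H$ be independent and uniform on $[0,1]$, and let $s$ be independently uniform on $\{\pm1\}^m$.

1. The pair $(H,s)$ is separated with probability at least $1-2^{-m/3}$. Hence $R(\hat\tau^-;H,s)\to v^-$ in probability.
2. Under the learning with errors assumption, for every polynomial-time estimator and every $v<v^+$,
$$\Pr\{R(\hat\tau;H,s)\le v\}\to0.$$

□

**PROOF**

Fix $s'\ne s$. Some coordinate of $s-s'$ equals $\pm2$, so each row satisfies $|(H(s-s'))_i|<m^{-4}$ with probability at most $m^{-4}$. The rows are independent. The probability that separation fails is therefore at most $2^mm^{-4k}\le2^{-m/3}$. Lemmas 2 and 3 complete part 1.

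For part 2, assume $v>0$ and consider the following test. Given a matrix $K$ with entries in $\{0,\ldots,q-1\}$, draw $s$ uniformly and run Lemma 5 on $(K/q,Ks/q)$. Here $Ks$ is computed over the integers. Accept if the list contains $s$.

Suppose first that $K$ is uniform. We may write $K=\lfloor qH\rfloor$ with $H$ as in the theorem. The parameters $\phi(H,s)$ and $\phi(K/q,s)$ differ by $O(\delta/q)=O(m^{-9})$. Hence $R(\hat\tau;H,s)\le v$ implies (8) for $K/q$. For large $m$, the acceptance probability is at least

$$\tfrac34\Pr\{R(\hat\tau;H,s)\le v\}.$$

Suppose next that $K=CD+E\bmod q$. With probability $1-o(1)$, all entries of $E$ have absolute value at most $\nu$. Fix such $C$, $D$ and $E$. The residue of $Ks$ modulo $q$ is determined by $Ds\bmod q$ and $Es$. Given this residue, each entry of $Ks$ has at most $2m+1$ possible values. The number of possible vectors $Ks$ is therefore at most

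$$q^\nu(2m\nu+1)^{k+1}(2m+1)^{k+1}=2^{(5/6+o(1))m}.$$

For each value of the algorithm's random bits, each of these inputs produces at most $(m+1)^\kappa$ sign vectors. The acceptance probability is thus at most

$$(m+1)^\kappa\,2^{(-1/6+o(1))m}+o(1)=o(1).$$

By the assumption, the acceptance probability for uniform $K$ also tends to zero. Q.E.D.

## 5 APPLICATION

We apply the theorems to the three criteria compared by Kuroki and Cai (2004). In each row of Table 1, take any rational $\theta_0$ that vanishes on $F$ and has $\rho_{xz}\ne0$. The total effect may take any rational value.

Table 1: Polynomial-time and unrestricted optima, with $w=\beta_{yz}^2\sigma_{zz\cdot x}/\sigma_{xx}$

| Criterion | $G$ | $F$ | Polynomial time, $v^+$ | Unlimited time, $v^-$ |
|---|---|---|---|---|
| Back door | $Z\to X\to Y,\ Z\to Y$ | $Z\to Y$ | $\sigma_{yy\cdot x}/\sigma_{xx\cdot z}$ | $\sigma_{yy\cdot x}/\sigma_{xx}$ |
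| IV | $Z\to X\to Y,\ X\leftrightarrow Y$ | $X\leftrightarrow Y$ | $\sigma_{yy\cdot x}/(\sigma_{xx}\rho_{xz}^2)$ | $\sigma_{yy\cdot x}/\sigma_{xx}$ |
| Front door | $X\to Z\to Y,\ X\leftrightarrow Y$ | $X\leftrightarrow Y$ | $w+\beta_{zx}^2\sigma_{yy\cdot z}/\sigma_{zz\cdot x}$ | $w+\beta_{zx}^2\sigma_{yy\cdot z}/\sigma_{zz}$ |

Each diagram has three variables and six parameters, and $\Sigma(\theta)$ has a smooth local inverse. Hence $\theta_0$ is regular, and $\psi^+\circ\ell$ in Lemma 2 is this inverse. Apart from truncation, $\hat\tau^+$ is exactly the estimator given by the criterion, and $v^+$ is $n$ times its asymptotic variance. Each $G^-$ is a chain without confounding, so its likelihood factors into simple regressions, which gives $v^-$.

The ratio $v^+/v^-$ is $1/(1-\rho_{xz}^2)$ in the first row and $1/\rho_{xz}^2$ in the second. In the third row it approaches $1/(1-\rho_{xz}^2)$ as $\beta_{yz}\to0$. All three ratios are unbounded, which gives the following consequence of Theorem 1.

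**COROLLARY**

Suppose that NP $\ne$ RP. For each of the three criteria and every constant $K$, there is a sequence of path diagrams, with parameter sets as in Definition 4, in which:

1. the estimator given by the criterion is asymptotically minimax among all polynomial-time estimators;
2. another estimator has a limiting worst-case risk more than $K$ times smaller. □

The second row reproduces the comparison in Proposition 2 of Kuroki and Cai (2004). For standardized variables with $\rho_{xz}=0.2$ and total effect $0.5$, it gives $v^-=0.75$ and $v^+=18.75$. The data in $G_m$ contain enough information to reach the back door variance. Unless NP = RP, no polynomial-time method improves on the IV variance, which is 25 times larger.

In these examples $\Omega(\theta_0)$ is diagonal, and all error covariance matrices in $\mathcal N(H,s)$ are strictly diagonally dominant for large $m$. They can therefore be realized with one unobserved parent for each arc. The corollary thus also holds for directed acyclic graphs with independent errors and unobserved variables.

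## 6 CONCLUSION

This paper showed that the selection of an estimator for a total effect has a computational limit in addition to the Cramér–Rao limit. At any rational regular parameter value, the information bounds of two nested diagrams occur as the unrestricted optimum and the polynomial-time optimum for their refinement, provided NP $\ne$ RP. A classical criterion can therefore be the best feasible choice even when it is far from efficient.

The result concerns growing diagrams, as it must, since exhaustive search over a fixed number of signs takes constant time. It assumes normal errors and weak bundles, and the exponent in the sample size is large and has not been optimized. It remains open to characterize the classes of diagrams in which the two limits coincide.

## 7 APPENDIX

**(A1)** For $n$ observations from $N(0,\Sigma)$ in dimension $p$, with probability at least $1-2e^{-t}$,

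$$\|\hat\Sigma-\Sigma\|\le C\|\Sigma\|\Big(\sqrt{(p+t)/n}+(p+t)/n\Big).$$

The norm is the operator norm, and $C$ is an absolute constant (Vershynin, 2018, Sections 4.6–4.7).

**(A2)** Let $P_0$ and $P_1$ be the distributions of $n$ observations from $N(0,\Gamma)$ and $N(0,\Gamma')$. Put $U=\Gamma^{-1/2}(\Gamma'-\Gamma)\Gamma^{-1/2}$. If $\|U\|<1$, diagonalization gives

$$\chi^2:=E_0(dP_1/dP_0-1)^2=\det(I-U^2)^{-n/2}-1.$$

For any possibly randomized statistic $T$, the Cauchy–Schwarz inequality gives $(E_1T-E_0T)^2\le\chi^2\operatorname{var}_0(T)$ (Chapman and Robbins, 1951).

**(A3)** Consider a rational covariance matrix of polynomial size whose eigenvalues lie in a fixed compact subinterval of $(0,\infty)$. A normal sample of polynomial size, rounded to polynomially many digits, can be simulated in polynomial time to within total variation distance $2^{-m}$. It suffices to compute the Cholesky factor and the standard normal variates with polynomially many additional digits. The rounded values can then differ only on an exponentially unlikely tail event, or when a coordinate is exponentially close to a rounding boundary.

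**(A4)** If a subset of $\{\pm1\}^i$ omits at least one pattern on every set of $\kappa$ coordinates, then it has at most $\sum_{l<\kappa}\binom il\le(i+1)^\kappa$ elements (Sauer, 1972).

**(A5)** Suppose that a randomized polynomial-time algorithm never accepts an unsatisfiable Boolean circuit, and accepts every uniquely satisfiable circuit with probability at least $1/2$. Then NP = RP, that is, every problem in NP has a randomized polynomial-time algorithm with one-sided error (Valiant and Vazirani, 1986).
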